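# Logarithmic limits to timbre estimation for modulated and time-warped stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *timbre×dynamics* model of Omer and Torrésani, a stationary complex Gaussian signal is deformed by an unknown modulation or time warping and observed in white noise. We ask how well its power spectrum can be recovered from one recording of length $L$.

For modulation, we consider $s$-Hölder spectra ($s>1$) whose lag-one covariance is bounded away from zero, with a known noise level. Let $\varepsilon$ bound the second differences of the phase, measured in cycles. For each $0<\varepsilon<1/2$, the minimax uniform error up to frequency shift is of exact order $(\log L)^{-s}$ as $L\to\infty$, with constants independent of $\varepsilon$. For $\varepsilon\ge1/2$ it does not tend to zero.

For time warping of band-limited signals, we prove a lower bound of order $(\log L)^{-2s-\eta}$, for every $\eta>0$, on the error up to dilation. It holds however close the warpings are to the identity in slope and curvature.

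## 1. Introduction

Many non-stationary sounds can be described as a stationary signal acted on by a slow deformation. Clerc and Mallat [1] showed that such deformations can be estimated from the transport they induce in a time-frequency or time-scale plane. Omer and Torrésani [2] proposed to estimate the deformation (the *dynamics*) together with the power spectrum of the stationary signal (the *timbre*). Their algorithm alternates between estimating the deformation and analysing the signal obtained by undoing it. It rests on local approximations whose error is controlled by the second derivative of the deformation.

Meynard and Torrésani [3] added Cramér–Rao bounds for the deformation parameters. They also bounded the bias of their spectrum estimate, relative to a smoothed spectrum, in terms of the deformation error. A trainable estimator of the warping appeared recently [4]. These works give neither a rate of convergence nor a lower bound for the spectrum itself.

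When the modulation is known, an $s$-Hölder spectrum can be estimated uniformly at the rate $(\log L/L)^{s/(2s+1)}$ [5]. One might hope that a better algorithm would approach this rate for slow deformations. One might also fear that a fixed amount of curvature leaves an error which no amount of data removes.

For modulation, we show that neither happens. On Hölder balls with $s>1$ and non-vanishing lag-one covariance, the optimal rate is $(\log L)^{-s}$. Moreover, slow variation does not improve the long-recording asymptotics: the same two constants bound the risk for every positive curvature bound below the aliasing threshold $1/2$. For time warping we prove a logarithmic lower bound, without a matching upper bound.

The obstruction is a faint echo at a lag $\tau$, that is, a ripple $\pm\cos(2\pi\tau\nu)$ on the spectrum. A slowly wandering phase makes the sign of this ripple exponentially costly to detect. The matching estimator does not estimate the modulation. It reweights short segments of the signal at random, which creates measurable correlations at all lags, and reads the spectrum from ratios of moments.

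The closest precedents that we know concern independent samples. Urschel, Brunel, Moitra and Rigollet [6] showed that the sign of a long cycle in the kernel of a determinantal process takes exponentially many samples to learn. In multi-reference alignment, missing Fourier coefficients are responsible for the worst rates [7]. For randomly shifted curves with an unknown shift law, Bontemps and Gadat [8] obtained logarithmic upper and lower bounds, which do not match. Here there is a single dependent record, with a nuisance parameter whose dimension grows with $L$. Our proofs borrow auxiliary bonds from Edwards and Sokal [9], complex translations from McBryan and Spencer [10], and closure phases from interferometry [11].

Section 2 fixes notations. Section 3 treats modulation and Section 4 treats time warping. The main proofs are collected in Section 5, and Section 6 discusses the scope of the results.

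## 2. Notations and background

### 2.1. Random signal models

All signals are centered, circular complex Gaussian. Frequencies belong to $\mathbb T=\mathbb R/\mathbb Z$ in discrete time and to $\mathbb R$ in continuous time. We write $\check f(t)=\int f(\nu)e^{2i\pi\nu t}d\nu$.

The signal $Z$ is stationary with power spectrum $S\ge0$, so that $\mathbb E\{Z(t)\overline{Z(u)}\}=\check S(t-u)$. The noise $N$ is white and independent of $Z$. Its variance is positive and known, and we normalize it to $1$. In discrete time we observe a segment of a stationary sequence, whereas [2] uses periodic boundary conditions.

Estimators may be randomized. The letters $c,C$ denote positive constants that may change from line to line. Any dependence on $\varepsilon$ is shown by a subscript. We set $\operatorname{sgn}z=z/|z|$.

### 2.2. Losses and regularity classes

An affine modulation shifts the spectrum, and an affine warping dilates it. We therefore use the pseudo-metric
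$$
\mathrm d(S,S')=\inf_\theta\|S\circ g_\theta-S'\|_\infty ,
$$
where $g_\theta(\nu)=\nu+\theta$ for modulation and $g_\theta(\nu)=e^\theta\nu$ for warping.

Throughout, $s>1$ is fixed and $\|\cdot\|_{C^s}$ is the usual Hölder norm. Set
$$
\mathcal N_r(S_0)=\{S\ge0:\ \operatorname{supp}S\subset\operatorname{supp}S_0,\ \|S-S_0\|_{C^s}\le r\}.
$$

For $0<a\le1$, the Gevrey class $\mathcal G_a$ consists of the functions with $\|f^{(j)}\|_\infty\le C^{j+1}(j!)^{1/a}$ for all $j$. Thus $\mathcal G_1(\mathbb T)$ is the real-analytic class. We use the following standard facts [12, Chapter 1].

- The class is stable under composition with analytic functions, and contains bump functions when $a<1$.
- If $f\in\mathcal G_a(\mathbb T)$, then $|\check f(k)|\le Ce^{-c|k|^a}$.
- If $f\in\mathcal G_a(\mathbb R)$ has compact support, then $\check f$ is entire and
$$
|\check f^{(j)}(z)|\le C_j\exp\big(C|\operatorname{Im}z|-c|\operatorname{Re}z|^a\big).\tag{1}
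$$

## 3. Modulation and timbre estimation

### 3.1. Model and estimates

We observe
$$
Y[t]=e^{2i\pi\gamma(t)}Z[t]+N[t],\qquad t=0,\dots,L-1 .\tag{2}
$$
Our $\gamma$ is the function $\gamma/L$ of [2]. It belongs to
$$
\Gamma_\varepsilon=\{\gamma:\ |\gamma(t+1)-2\gamma(t)+\gamma(t-1)|\le\varepsilon\ \text{ for all }t\in\mathbb Z\},
$$
which contains every $C^2$ function with $\|\gamma''\|_\infty\le\varepsilon$. The spectrum belongs to
$$
\mathcal F=\{S\ge0:\ \|S\|_{C^s}\le B,\ |\check S(1)|\ge\beta\}.
$$
We assume that $\beta>0$ and that some $S\ge0$ satisfies both inequalities strictly. The minimax risk is
$$
\mathcal R_L(\varepsilon)=\inf_{\hat S}\ \sup_{S\in\mathcal F,\ \gamma\in\Gamma_\varepsilon}\mathbb E\,\mathrm d(\hat S,S).
$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $s,B,\beta$, with the following properties.*

1. *If $0<\varepsilon<1/2$, then for all $L\ge L_0(\varepsilon,s,B,\beta)$,*
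$$
c\,(\log L)^{-s}\le\mathcal R_L(\varepsilon)\le C\,(\log L)^{-s}.
$$
2. *If $\varepsilon\ge1/2$, then $\mathcal R_L(\varepsilon)\ge c$ for all $L$.*

*Proof:* See Section 5.5. □

The lower bound needs only smooth modulations, and it is local in the spectrum.

**Theorem 2.** *Let $0<a\le1$, and let $S_0\in\mathcal G_a(\mathbb T)$ be nonnegative with $\check S_0(1)\ne0$. If $a=1$, assume $S_0>0$. For each $r>0$ there is $c>0$ such that, for every $\varepsilon>0$,*
$$
\liminf_{L\to\infty}\ \inf_{\hat S}\ \sup_{S,\gamma}\ \mathbb P\big\{\mathrm d(\hat S,S)\ge c(\log L)^{-s/a}\big\}\ge\tfrac12 .
$$
*The supremum is over $S\in\mathcal N_r(S_0)$ and $\gamma\in C^\infty$ with $\|\gamma''\|_\infty\le\varepsilon$.*

*Proof:* See Sections 5.3 and 5.4. □

**Remark 1.** In [2], $Z$ is an analytic signal, so $S$ is supported in $[0,1/2]$. For such spectra bounded by $B$, a lower bound on the variance gives a lower bound on $\operatorname{Im}\check S(1)=\int S(\nu)\sin(2\pi\nu)d\nu$. The lag-one condition then only says that the signal is present.

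For $0<\varepsilon<1/2$ and $\beta/B$ small enough, the minimax risk over this subclass of $\mathcal F$ is $(\log L)^{-s+o(1)}$. To see this, combine Theorem 1 with Theorem 2, applied to a bump that lies in every $\mathcal G_a$ with $a<1$. Such bumps exist by the Denjoy–Carleman theorem.

### 3.2. Estimation algorithm

Assume $\varepsilon<1/2$. We have $Y=e^{2i\pi\gamma}U$, where $U$ is stationary with spectrum $1+S$. Fix an even integer $n$ with $2\le n\le L/2$, and let $\Sigma$ be the covariance matrix of $(U[0],\dots,U[n])$. Then $I\le\Sigma\le B_1I$, where $B_1=1+B$.

Let $x_*=\beta/(2B_1^2)$. For weights $x\in[0,x_*]^{n+1}$, set
$$
X=\operatorname{diag}(x),\qquad G=(\Sigma^{-1}+X)^{-1},\qquad p=\det(I+\Sigma X)^{-1}.
$$
Using $G=\Sigma-\Sigma XG$ for the middle inequality, we have
$$
\tfrac12I\le G\le B_1I,\qquad |G_{j+1,j}|\ge\beta/2,\qquad (1+B_1)^{-n-1}\le p\le 1.\tag{3}
$$

For a monomial $\Phi$ in $y_0,\dots,y_n$ and their conjugates, define
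$$
\hat{\mathcal M}[\Phi]=\frac1{L-n}\sum_{t=0}^{L-n-1}e^{-\sum_jx_j|Y[t+j]|^2}\,\Phi(Y[t],\dots,Y[t+n]).
$$
Let $\mathcal M[\Phi]$ be its expectation for fixed $x$. Finally, set
$$
\Phi_j=y_{j-1}\overline{y_j}^{\,2}y_{j+1},\qquad T_{kj}=G_{kj}G_{j+1,k}/G_{j+1,j}.
$$

**Lemma 1.** *We have*
$$
\mathcal M[1]=p,\qquad \mathcal M[|y_k|^2]=pG_{kk},\qquad \mathcal M[|y_jy_k|^2]=p\,(G_{jj}G_{kk}+|G_{jk}|^2).\tag{4}
$$
*Let $Q=\lceil2/\cos^2(\pi\varepsilon)\rceil$. For $1\le j<n$, we have $\max_{1\le q\le Q}|\mathcal M[\Phi_j^q]|\ge c_\varepsilon p$. Whenever $\mathcal M[\Phi_j^q]\neq0$,*
$$
\frac{\mathcal M[\Phi_j^q|y_k|^2]}{\mathcal M[\Phi_j^q]}=G_{kk}+q\,\big(\overline{T_{k,j-1}}+T_{kj}\big).\tag{5}
$$

*Proof:* The exponential weight turns the Gaussian law with covariance $\Sigma$ into $p$ times the Gaussian law with covariance $G$. Wick's formula gives (4), as well as
$$
\mathcal M[\Phi_j^q]=\chi_{j,q}\,(2q)!\,p\,(G_{j-1,j}G_{j+1,j})^q .
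$$
Here $\chi_{j,q}$ is the average over $t$ of $e^{2i\pi q\theta_t}$, and $\theta_t\in[-\varepsilon,\varepsilon]$ is the second difference of $\gamma$ at $t+j$.

At $\theta_t+1/2$, the Fejér kernel of degree $Q$ is at most $((Q+1)\cos^2\pi\varepsilon)^{-1}\le1/2$. Its constant coefficient is $1$, and its other coefficients are nonnegative with sum $Q$. Averaging over $t$ gives $\max_{1\le q\le Q}|\chi_{j,q}|\ge1/(2Q)$. The claimed lower bound now follows from (3).

Multiplying the monomial by $|y_k|^2$ amounts to applying $-\partial/\partial x_k$. Since $-\partial_k\log p=G_{kk}$ and $-\partial_kG_{uv}=G_{uk}G_{kv}$, logarithmic differentiation gives (5). □

The modulation has cancelled in (4) and (5). Let $\Theta$ be a diagonal unitary matrix such that $G'=\Theta G\Theta^*$ has positive entries $G'_{j+1,j}$. The numbers $T_{kj}$ are the same for $G$ and $G'$. If no entry of $G$ vanishes, a telescoping product gives
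$$
G'_{lk}=|G_{lk}|\prod_{j=k}^{l-1}\operatorname{sgn}T_{kj}\qquad(l\ge k).\tag{6}
$$
From $G'$ we obtain
$$
\Sigma'=(G'^{-1}-X)^{-1}=\Theta\Sigma\Theta^*,\qquad r_k=\Sigma'_{k0}\prod_{j<k}\operatorname{sgn}\overline{\Sigma'_{j+1,j}}=\Sigma_{k0}\,e^{-ik\arg\check S(1)} .\tag{7}
$$
Thus $r_0,\dots,r_n$ are the covariances associated with a shift of $1+S$.

**Algorithm 1.** Given $n$ and $x$, replace $\mathcal M$ by $\hat{\mathcal M}$ in the following steps.

1. Compute $G_{kk}$ and $|G_{jk}|$ from (4).
2. For each $j$, choose the $q\in\{1,\dots,Q\}$ that maximizes $|\hat{\mathcal M}[\Phi_j^q]|$. Starting from $T_{kk}=G_{kk}$, compute $T_{kj}$ for $k<j<n$ from (5).
3. Compute $\hat r_0,\dots,\hat r_n$ from (6) and (7), and set $\hat r_{-k}=\overline{\hat r_k}$.
4. Return $\hat S(\nu)=\sum_{|k|\le n}\min(1,2-2|k|/n)\,\hat r_ke^{-2i\pi k\nu}-1$, clipped to $[0,B]$.

If an operation is undefined, return $\hat S=0$.

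The matrix $\Sigma$ may have many zero entries. The purpose of the weights is to fill them in.

**Proposition 1.** *There is $K_*=K_*(B,\beta)$ with the following property. If $S\in\mathcal F$ and $x$ is uniform on $[0,x_*]^{n+1}$, then with probability at least $1-e^{-n}$, the number $p$ and all the $|G_{jk}|$ are at least $e^{-K_*n}$.*

*Proof:* See Section 5.1. □

**Proposition 2.** *Let $S\in\mathcal F$ and $\gamma\in\Gamma_\varepsilon$ with $\varepsilon<1/2$. If $x$ is such that $p$ and all the $|G_{jk}|$ are at least $\mu>0$, then*
$$
\mathbb E\,\mathrm d(\hat S,S)\le Cn^{-s}+C_\varepsilon\, n^5\mu^{-3}L^{-1/4}.
$$

*Proof:* See Section 5.2. □

**Remark 2.** Suppose in addition that $|\check S(k)|\ge\beta k^{-\alpha}$ for all $k\ge1$. Proposition 2 with $x=0$ and $n\asymp L^{1/(4(s+3\alpha+5))}$ then gives a polynomial rate. The logarithmic rate is therefore due to gaps in the covariance sequence.

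## 4. Time warping and timbre estimation

We now observe the generalized process
$$
Y(t)=\sqrt{\gamma'(t)}\,Z(\gamma(t))+N(t),\qquad 0\le t\le L,\tag{8}
$$
and measure the error up to dilation.

**Theorem 3.** *Let $0<a<1$, and let $S_0\in\mathcal G_a(\mathbb R)$ be nonnegative, nonzero and compactly supported. For each $r>0$ there is $c>0$ such that, for every $0<\varepsilon<1$,*
$$
\liminf_{L\to\infty}\ \inf_{\hat S}\ \sup_{S,\gamma}\ \mathbb P\big\{\mathrm d(\hat S,S)\ge c(\log L)^{-s(1+1/a)}\big\}\ge\tfrac12 .
$$
*The supremum is over $S\in\mathcal N_r(S_0)$ and $\gamma\in C^\infty$ with $\|\gamma'-1\|_\infty\le\varepsilon$ and $\|\gamma''\|_\infty\le\varepsilon$.*

*Proof:* See Sections 5.3 and 5.4. □

Consider a ball of $C^s$ spectra, centered at zero and supported in a given band. For every $a<1$ it contains a neighborhood $\mathcal N_r(S_0)$ of the above form. Its minimax risk is therefore at least $c_\eta(\log L)^{-2s-\eta}$ for every $\eta>0$ and all large $L$.

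## 5. Proofs of the main results

### 5.1. Proof of Proposition 1

The bounds on $p$ and on the diagonal entries follow from (3). Let $j\ne k$. Taking a Schur complement and then expanding in $x$, we get
$$
P_{jk}(x):=\frac{G_{jk}}p=\det\begin{pmatrix}\Sigma_{jk}&\Sigma_{j\cdot}X\\ \Sigma_{\cdot k}&I+\Sigma X\end{pmatrix}=\sum_{J\not\ni j,k}\det\Sigma[(j,J),(k,J)]\prod_{t\in J}x_t .
$$
We first show that one of these minors is not too small.

Let $M=25B_1$, and give the pair $(t,t')$ the weight $|\Sigma_{tt'}|/M\le1/25$. Choose a path $j=t_0,\dots,t_l=k$ in $\{0,\dots,n\}$ that maximizes the product of its edge weights $w_1,\dots,w_l$. This path is simple. Comparing it with the path of unit steps, and with its own shortcuts, gives
$$
w_1\cdots w_l\ge(\beta/M)^n,\qquad |\Sigma_{t_ut_v}|\le M\,w_{u+1}\cdots w_v\quad(u<v).
$$
Put $z_u=5^uw_1\cdots w_u$, and define
$$
A_{uv}=\frac{z_u}{z_v}\,\frac{\Sigma_{t_{u-1}t_v}}{Mw_u},\qquad1\le u,v\le l .
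$$
Then $|A_{uu}|=1$. The other entries satisfy:

- for $v>u$, the shortcut inequality gives $|A_{uv}|\le5^{u-v}$;
- for $v=u-1$, we have $|A_{uv}|\le5B_1/M=1/5$;
- for $v=u-d$ with $d\ge2$, we have $|A_{uv}|\le5^d(w_{v+1}\cdots w_{u-1})^2\le5^d\,25^{-2(d-1)}\le5^{-d}$.

The off-diagonal row sums are thus at most $1/2$, and Gershgorin's theorem gives $|\det A|\ge2^{-l}$. Hence the minor with $J=\{t_1,\dots,t_{l-1}\}$ has modulus at least $(M/2)^lw_1\cdots w_l\ge(\beta/M)^n$.

Next, for complex $\alpha,\alpha'$,
$$
\int_0^1|\alpha+\alpha't|^{-1/2}dt\le4\max(|\alpha|,|\alpha'|)^{-1/2},
$$
as one sees by treating $|\alpha|\ge2|\alpha'|$ and $|\alpha|<2|\alpha'|$ separately. The polynomial $P_{jk}$ is affine in each variable. Applying this inequality to one variable at a time gives
$$
\mathbb E|P_{jk}(x)|^{-1/2}\le4^{n+1}\big(M/(x_*\beta)\big)^{n/2}.
$$
Markov's inequality, a union bound over $(j,k)$ and the bound on $p$ conclude the proof. □

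### 5.2. Proof of Proposition 2

Let $\upsilon=L^{-1/4}$. Since $\mathrm d(\hat S,S)\le B$, we may assume that $n^5\mu^{-3}\upsilon$ is below a small constant $c_\varepsilon$.

Each statistic is an average of $L-n$ functions of $Y$. Each of these functions has mean squared gradient at most $C_\varepsilon n$, and each sample enters at most $n+1$ of them. The covariance of $Y$ is at most $B_1I$. The Gaussian Poincaré inequality therefore bounds the variance of each statistic by $C_\varepsilon n^2/L$. There are at most $C_\varepsilon n^2$ statistics. Outside an event of probability $C_\varepsilon n^4L^{-1/2}$, all of them lie within $\upsilon$ of their means.

Assume that this is the case. Step 1 then has errors at most $C\upsilon\mu^{-2}$.

In Step 2, Lemma 1 shows that the selected denominators have modulus at least $c_\varepsilon p$, while the numerators are $O_\varepsilon(p)$. Each ratio has error at most $C_\varepsilon\upsilon/\mu$. The recursion adds these errors, so each $T_{kj}$ has error at most $C_\varepsilon n\upsilon/\mu$.

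Since $|T_{kj}|\ge\mu^2/B_1$, formula (6) gives $G'$ with entrywise error at most $C_\varepsilon n^2\upsilon\mu^{-3}$. The error in operator norm is at most $C_\varepsilon n^3\upsilon\mu^{-3}$. The same bound holds for $\Sigma'$, because $\|G'^{-1}\|\le2$ and $\|\Sigma'\|\le B_1$. As $|\Sigma'_{j+1,j}|\ge\beta$, we obtain
$$
|\hat r_k-r_k|\le C_\varepsilon n^4\upsilon\mu^{-3}.
$$

With exact coefficients, Step 4 returns a de la Vallée Poussin mean of a shift of $S$. By Jackson's theorem, its uniform error is at most $Cn^{-s}$. Summing the coefficient errors and adding the contribution of the exceptional event gives the result. □

### 5.3. Hiding the sign of an echo

Both lower bounds follow from one comparison of mixtures.

Let $\ell\ge1$ be an integer, $m\geq 2$ an even integer, and $\lambda\ge1$. Set
$$
\tau=m\ell,\qquad\Lambda=m\lambda .
$$
We call the elements of $W=\{-L,\dots,2L-1\}$ *cells*. The cell $t$ lies in the *block* $\lfloor t/\ell\rfloor$. Each block $j$ that meets $W$ carries a variable $\xi_j\in[-1,1]$. Let $\Pi$ be the product law whose factors have density proportional to $e^{-A\lambda\xi_j^2}$, where $A$ is chosen below.

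A *bond* is a pair $b=(t,u)\in W^2$. Its *end blocks* are the blocks of $t$ and $u$, and $J_b$ is the set of blocks strictly between them. Put
$$
v_b=\lambda\sum_{j\in J_b}\xi_j,\qquad\delta_b=\big||t-u|-\tau\big| .
$$

Let $\mathbb W$ be a probability measure on a space of signals $y$, with positive functions $E_t(y)$ called energies. For real functions $H$ and $V_b$, consider the probability measures
$$
\mathbb Q_\pm(d\xi,dy)\propto\exp\Big(H(\xi,y)\pm\sum_bV_b(\xi,y)\Big)\Pi(d\xi)\,\mathbb W(dy).\tag{9}
$$
We make three assumptions, with constants $K\ge1$, $0<a\le1$ and $\rho>0$.

**(A1)** Under $\mathbb Q_\pm$, conditionally on any $\xi$, and for all weights $0\le\omega_t\le1$,
$$
\mathbb E\exp\Big(K^{-1}\sum_t\omega_tE_t\Big)\le\exp\Big(\sum_t\omega_t\Big).
$$

**(A2)** For each set $O$ of at most $m$ blocks, there are deterministic weights $0\le\omega_t\le1$ with $\sum_t\omega_t\le\tau$ and the following property. The function $H$ extends holomorphically, in the variables indexed by $O$, to all points $\xi+\zeta$ with $\zeta\in\mathbb C^O$ and $\|\zeta\|_\infty\le1$. There it satisfies
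$$
|H(\xi+\zeta,y)-H(\xi,y)|\le K\frac\Lambda\tau\,\mathcal E_O,\qquad\text{where }\mathcal E_O=\sum_t\omega_tE_t .
$$

**(A3)** We have $V_b=\operatorname{Re}\big(e^{2i\pi v_b}g_b(v_b)\big)$, where the entire function $g_b$ depends only on $y$ and on the variables of the end blocks. Within distance $\Lambda$ of the interval $[-\lambda|J_b|,\lambda|J_b|]$,
$$
|g_b|\le M_b:=\rho\,w(|t-u|)(E_t+E_u).
$$
Here $w>0$ satisfies $\sum_{n\ge0}w(n)\exp\big(\Lambda(|n-\tau|/\tau)^a\big)\le K$.

**Proposition 3.** *There are constants $A$ and $K_0$, depending only on $K$ and $s$, with the following property. Let $L\to\infty$ with $\lambda$ fixed. Suppose that (A1)–(A3) hold, that $K_0\log L\le\Lambda\le\tau$, and that $\rho\le\tau^{-s}$. Then the total variation distance between the laws of $y$ under $\mathbb Q_+$ and $\mathbb Q_-$ tends to zero.*

*Proof:* By (A1), $\mathbb EE_t\le K$, and
$$
\mathbb P\Big\{\sum_t\omega_tE_t>2K\tau\Big\}\le e^{-\tau}\qquad\text{if }0\le\omega_t\le1\text{ and }\sum_t\omega_t\le\tau.\tag{10}
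$$

*Step 1: auxiliary bonds.* Given $(\xi,y)$, draw a multiset $\Omega$ of bonds. The multiplicities are independent Poisson variables with means $2M_b\pm V_b\in[M_b,3M_b]$. Put $F_b=V_b/(2M_b)$, so that $|F_b|\le1/2$.

The Poisson normalization cancels the factor $e^{\pm V_b}$ in (9). The density of $(y,\Omega)$ is therefore the product of a constant, a factor independent of the sign, and
$$
\mathcal Z_\pm(y,\Omega)=\int e^H\prod_{b\in\Omega}(1\pm F_b)\,d\Pi .
$$
It suffices to show that $\Delta=|\log(\mathcal Z_+/\mathcal Z_-)|$ tends to zero in probability under both laws. Indeed, conditionally on $\{\Delta\le\upsilon\}$, the two laws of $(y,\Omega)$ have density ratio in $[e^{-2\upsilon},e^{2\upsilon}]$.

Call two bonds adjacent if their intervals of blocks, end blocks included, intersect. This splits $\Omega$ into connected *clusters*. We pass from $\mathcal Z_+$ to $\mathcal Z_-$ by changing the sign in one cluster at a time.

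For a cluster $\mathcal C$ with $k$ elements, let $\langle\cdot\rangle$ denote expectation under the law proportional to $e^H\prod_{b\in\Omega\setminus\mathcal C}(1\pm F_b)\,d\Pi$, with the current signs. Both numbers $\langle\prod_{b\in\mathcal C}(1\pm F_b)\rangle$ are at least $2^{-k}$. The change in $\log\mathcal Z$ is therefore at most
$$
2^{k+1}\sum_{I\subset\mathcal C,\ |I|\text{ odd}}\Big|\Big\langle\prod_{b\in I}F_b\Big\rangle\Big| .\tag{11}
$$

*Step 2: parity.* Call $\mathcal C$ *regular* if $k\le m/16$ and $\sum_{b\in\mathcal C}\delta_b\le\tau/4$. Let $\mathcal C$ be regular, and let $I\subset\mathcal C$ have odd size.

An interval of exactly $m$ integers meets each residue class modulo $m$ once. An odd number of such intervals therefore covers some point of each class an odd number of times. Each $J_b$ differs from such an interval by at most $\delta_b/\ell+2$ points. Hence at least $3m/4-2k$ blocks are covered an odd number of times by the sets $J_b$, $b\in I$.

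After removing the end blocks of all bonds of $\mathcal C$, at least $3m/4-4k\ge m/2$ blocks remain. Select a set $O=O(\mathcal C,I)$ of exactly $m/2$ of them by a fixed rule.

*Step 3: complex translation.* We claim that, for suitable $A$ and $\eta\in(0,1/4]$ depending only on $K$,
$$
\Big|\Big\langle\prod_{b\in I}F_b\Big\rangle\Big|\le2e^{-\eta\Lambda}\qquad\text{whenever }\mathcal E_O\le2K\tau .\tag{12}
$$

Condition on the variables outside $O$. The other clusters do not involve $\xi_O$, so its conditional law is proportional to $e^Hd\Pi$. Put $K_1=2K^2$. The bound in (A2) is then at most $K_1\Lambda$. Comparing with $\xi_O=0$ shows that the conditional density with respect to $\Pi$ is at most $e^{2K_1\Lambda}$.

Take $A=16(K_1+1)$. Since $\int_{-1}^1e^{-A\lambda\xi^2}d\xi\ge e^{-A\lambda/4}$, the conditional law satisfies
$$
\mathbb P\Big\{\sum_{j\in O}\xi_j^2>m/4\Big\}\le e^{2K_1\Lambda}\,2^{m/2}e^{-A\Lambda/8}\le e^{-\Lambda}.\tag{13}
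$$

Expand the real parts in (A3), using the entire functions $g_b(v)$ and $\overline{g_b(\bar v)}$. This writes $\prod_{b\in I}F_b$ as an average of terms
$$
\exp\Big(2i\pi\lambda\sum_{j\in O}\sigma_j\xi_j\Big)\,g(\xi_O).
$$
Each $\sigma_j$ is an odd integer, by the choice of $O$. The function $g$ is entire, and $|g|\le1$ when every variable is within distance $1$ of $[-1,1]$.

For each $j\in O$, deform the segment $[-1,1]$ into the arc $\xi_j+i\eta\zeta_j$, where $\zeta_j=\operatorname{sgn}(\sigma_j)(1-\xi_j^2)$. The endpoints are fixed, so the integral is unchanged. The modulus of the integrand changes in three ways.

- The function $z\mapsto H(\xi+z\zeta)-H(\xi)$ vanishes at $0$. Its Taylor coefficients are real and, by Cauchy's inequality, at most $K_1\Lambda$ in modulus. Only even powers contribute to its real part at $z=i\eta$, which is thus at most $2K_1\eta^2\Lambda$.
- The density of $\Pi$ and the Jacobians contribute a factor at most $\exp\big((A\lambda+2)\eta^2m/2\big)\le e^{(A+1)\eta^2\Lambda}$.
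- The oscillating exponential has modulus at most $\exp\big(-2\pi\lambda\eta\sum_{j\in O}(1-\xi_j^2)\big)$.

Together with (13), this bounds the conditional expectation of each term by
$$
e^{(2K_1+A+1)\eta^2\Lambda}\big(e^{-\pi\eta\Lambda/2}+e^{-\Lambda}\big).
$$
The choice $\eta=1/(2(2K_1+A+1))$ proves (12).

*Step 4: summation over clusters.* For a $k$-tuple $\mathcal C$ of bonds, define $\Psi(\mathcal C,y)\in[0,1]$ as follows. If $\mathcal C$ is irregular, set $\Psi=1$. Otherwise, let $\Psi$ be the average, over the $2^{k-1}$ odd subfamilies $I$, of
$$
\min\big(1,\ 2e^{-\eta\Lambda}+\mathbf 1\{\mathcal E_{O(\mathcal C,I)}>2K\tau\}\big).
$$
By (11) and (12), a cluster of size $k$, in any ordering, contributes at most $4^k\Psi$ to $\Delta$.

We now work under either $\mathbb Q_+$ or $\mathbb Q_-$, conditionally on $\xi$. For every fixed tuple,
$$
\mathbb E\Psi(\mathcal C,y)\le3e^{-\eta\Lambda}\prod_{b\in\mathcal C}\exp\big(16\lambda+\Lambda(\delta_b/\tau)^a\big).\tag{14}
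$$
For a regular tuple this follows from (10). For an irregular tuple, either $16\lambda k>\Lambda$ or $\sum_b(\delta_b/\tau)^a\ge1/4$, so the right side exceeds $1$.

Call a bond *short* if $|t-u|\le2\tau$. By (A3), the expected number of other bonds in $\Omega$ is at most $CLe^{-\Lambda}$. Let $\mathcal U$ be the event that every interval of at most $\tau$ cells has total energy at most $2K\tau$. By (10), its complement has probability at most $3Le^{-\tau}$.

We use the following counting bound. Suppose that weights $\mu_b\ge0$ on short bonds have total at most $L\theta$, and total at most $\theta$ over the bonds adjacent to any given short bond. Summing along spanning trees, of which there are $k^{k-2}$, gives
$$
\frac1{k!}\sum_{(b_1,\dots,b_k)\text{ connected}}\ \prod_{l=1}^k\mu_{b_l}\le\frac{k^{k-2}}{k!}L\theta^k\le L(e\theta)^k .\tag{15}
$$

Consider the event that $\mathcal U$ holds and all bonds of $\Omega$ are short. By the factorial moment formula for Poisson variables, the expectation of $\Delta$ on this event is at most $\sum_{k\ge1}D_k$, where
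$$
D_k=\frac{12^k}{k!}\,\mathbb E\Big\{\mathbf 1_{\mathcal U}\sum_{\mathcal C}\Psi(\mathcal C,y)\prod_{b\in\mathcal C}M_b\Big\}
$$
and the sum runs over connected $k$-tuples of short bonds. We bound $D_k$ in two ways.

First, the short bonds adjacent to a given short bond have their endpoints in an interval of $O(\tau)$ cells. On $\mathcal U$, we may therefore apply (15) with $\mu_b=M_b$ and $\theta=C\rho\tau$. Since $\Psi\le1$,
$$
D_k\le L(C\rho\tau)^k.
$$
Second, on $\mathcal U$ we have $M_b\le4K\tau\rho\,w(|t-u|)$. Using (14), (A3) and (15), we get
$$
D_k\le3Le^{-\eta\Lambda}(Ce^{16\lambda}\rho\tau^2)^k .
$$
Take the geometric mean of the two bounds, with weight $\vartheta=\min(1,(s-1)/2)$ on the second. Since $\rho\le\tau^{-s}$,
$$
D_k\le3Le^{-\vartheta\eta\Lambda}\big(Ce^{16\lambda}\tau^{-(s-1)/2}\big)^k .
$$
As $\lambda$ is fixed and $\tau\to\infty$, the last bracket is eventually below $1/2$. With $K_0=2/(\vartheta\eta)$, both $\sum_kD_k$ and the exceptional probabilities tend to zero. □

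### 5.4. Proofs of Theorems 2 and 3

Throughout, $L$ is large. The constants $\kappa$ and $K$ below depend only on $S_0$, on $a$, and on a fixed bump function $\phi$. In particular, they do not depend on $\varepsilon$.

**Parameters and deformations.** Let $\kappa\in(0,1)$ be small. Let $m$ be the least even integer with $m\lambda\ge K_0\log L$, and choose $\lambda$ and $\ell$ as follows.

| Case | $\lambda$ | $\ell$ | Order of $\tau$ |
|---|---|---|---|
| Modulation, $a=1$ | $\kappa\ell$ | fixed, large in terms of $\varepsilon$ and $\kappa$ | $\log L$ |
| Modulation, $a<1$ | $1$ | $\lceil(m/\kappa)^{1/a}/m\rceil$ | $(\log L)^{1/a}$ |
| Warping | $1$ | $\lceil(m/\kappa)^{1/a}\rceil$ | $(\log L)^{1+1/a}$ |

For large $L$, the constants implicit in the last column do not depend on $\varepsilon$. Moreover,
$$
\Lambda\tau^{-a}\le\kappa\ \text{ in all cases},\qquad\Lambda\tau^{-a}\le\kappa\Lambda^{-a}\ \text{ for warping}.\tag{16}
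$$

Fix $\nu_0\ne0$ with $S_0(\nu_0)>0$. Fix a smooth function $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $0\le h'\le2$. Set
$$
\varphi_\xi(x)=\lambda\sum_j\xi_j\,h(x/\ell-j).
$$
We use $\gamma_\xi=\varphi_\xi$ for modulation, and $\gamma_\xi(x)=x+\varphi_\xi(x)/\nu_0$ for warping. These functions are admissible, because $|\varphi_\xi'|\le2\lambda/\ell$ and $|\varphi_\xi''|\le C\lambda/\ell^2$.

Let $D_\xi$ be the corresponding unitary operator: $z\mapsto e^{2i\pi\gamma_\xi}z$ on $\ell^2(\mathbb Z)$, or $z\mapsto\sqrt{\gamma_\xi'}\,z\circ\gamma_\xi$ on $L^2(\mathbb R)$.

**The two spectra.** For modulation, take a real $\phi\in\mathcal G_a$ supported in $\{S_0>0\}$, with $\phi(\nu_0)=1$, and set $\phi_*=\phi$. When $a=1$, take $\phi\equiv1$. For warping, take a bump $\phi\in\mathcal G_a$ with $\phi(0)=1$, and set $\phi_*(\nu)=\phi(\Lambda(\nu-\nu_0))$. Define
$$
f_0=\frac{S_0}{1+S_0},\qquad f_\pm(\nu)=f_0(\nu)\pm\rho\,\phi_*(\nu)\cos(2\pi\tau\nu),\qquad S_\pm=\frac{f_\pm}{1-f_\pm},
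$$
with $\rho=c_0\tau^{-s}$. Then $0\le f_\pm\le1-c$, and $\|(S_\pm-S_0)^{(j)}\|_\infty\le C_j\rho\tau^j$ for every $j$. By interpolation, $\|S_\pm-S_0\|_{C^s}\le Cc_0$. Thus $S_\pm\in\mathcal N_r(S_0)$ if $c_0\le1$ is small enough.

We claim that
$$
\mathrm d(S_+,S_-)\ge\rho/2.\tag{17}
$$
Otherwise $\|S_+\circ g_\theta-S_-\|_\infty<\rho/2$ for some $\theta$, and hence $\|S_0\circ g_\theta-S_0\|_\infty\le C\rho$. This forces $|\theta|\le C\rho$. For shifts, taken modulo $1$, this follows from $\check S_0(1)\ne0$. For dilations, integration gives $(1-e^{-|\theta|})\int S_0\le C\rho$.

On $[\nu_0,\nu_0+1/\tau]$, the function $S_+-S_-$ takes a value at least $\rho$ and a value at most $-\rho$. On the same interval, $S_+\circ g_\theta-S_+$ has oscillation at most
$$
C|\theta|\,\|S_+\|_{C^2}/\tau\le C\rho(\tau^{-1}+\rho\tau)=o(\rho).
$$
The sum of these two functions thus has oscillation at least $(2-o(1))\rho$. This contradiction proves (17).

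**Reduction to the form (9).** In continuous time, identify the cell $t$ with $[t,t+1)$. Let $P$ and $P_0$ be the projections onto $W$ and onto the observation interval. Let $\mathbb W$ be white noise on $W$.

Identify functions of $\nu$ with Fourier multipliers, and put $\mathcal A=D_\xi f_\pm D_\xi^*$. On the whole time axis, the signal with parameters $(S_\pm,\gamma_\xi)$ has covariance
$$
R=I+D_\xi S_\pm D_\xi^*=(I-\mathcal A)^{-1}.
$$
The operator $P\mathcal AP$ is of trace class and lies between $0$ and $(1-c)I$. The law proportional to $e^{\langle P\mathcal APy,y\rangle}\mathbb W(dy)$ is therefore Gaussian, with covariance $R_P=(I-P\mathcal AP)^{-1}$. The resolvent identity gives
$$
P_0(R-R_P)P_0=P_0R(I-P)\,\mathcal AR_PP_0 .
$$
Moreover, with a sum in place of the integral in discrete time,
$$
\|P_0R(I-P)\|_{HS}^2\le CL\int_{|v|\ge L/2}|\check S_\pm(v)|^2dv\le\frac CL\|S_\pm'\|_2^2\le\frac CL .
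$$
Both covariances are at least $I$. By the Gaussian formula for relative entropy and Pinsker's inequality, the two laws on the observation interval are within $CL^{-1/2}$ in total variation, uniformly in $\xi$.

For a multiplier $f$ and a bond $b=(t,u)$, let $[f]_b$ be the contribution of the cells $t,u$ to $\langle PD_\xi fD_\xi^*Py,y\rangle$. For modulation,
$$
[f]_b=\check f(t-u)\,e^{2i\pi(\gamma_\xi(t)-\gamma_\xi(u))}\,\overline{y_t}\,y_u .
$$
For warping,
$$
[f]_b=\int_t^{t+1}\!\!\int_u^{u+1}\sqrt{\gamma_\xi'(x)}\sqrt{\gamma_\xi'(x')}\;\check f\big(\gamma_\xi(x)-\gamma_\xi(x')\big)\,\overline{y(x)}\,y(x')\,dx'dx .
$$
Then $\langle P\mathcal APy,y\rangle=H\pm\sum_bV_b$, with
$$
H=\sum_b[f_0]_b,\qquad V_b=\operatorname{Re}\,[\rho\,\phi_*e^{-2i\pi\tau\nu}]_b .
$$

In discrete time, take $E_t=|y_t|^2$. In continuous time, let $y_{t,n}$, $n\ge0$, be the coordinates of $y$ in the orthonormal cosine basis of the cell $t$, and take
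$$
E_t=\sum_{n\ge0}(1+\pi^2n^2)^{-1}|y_{t,n}|^2.
$$
The double integrals above are defined by expansion in these bases. By Cauchy–Schwarz, for any smooth kernel $\mathcal K$ on the pair of cells,
$$
\Big|\iint\mathcal K\,\overline y\,y\Big|\le C\max_{j,j'\in\{0,1\}}\|\partial_x^j\partial_{x'}^{j'}\mathcal K\|_\infty\,(E_t+E_u).\tag{18}
$$

**Verification of (A1).** The quadratic form $\sum\omega_tE_t$ has norm at most $1$ and trace at most $2\sum\omega_t$. Given $\xi$, the covariance $R_P$ is at most $C_0I$ for a constant $C_0$. The determinant formula for Gaussian exponential moments gives (A1) for any $K\ge4C_0$.

**Verification of (A2).** Let $n_O(t,u)$ be the number of cells between $t$ and $u$, inclusive, that lie in blocks of $O$. Then $n_O\le\min(|t-u|+1,\tau)$, so (16) gives
$$
\frac\Lambda\tau\,n_O(t,u)\le\kappa\,(|t-u|+1)^a .
$$
Let $x,x'$ lie in the cells $t,u$. Replacing $\xi$ by $\xi+\zeta$ changes $\gamma_\xi(x)-\gamma_\xi(x')$ by at most $C(\Lambda/\tau)n_O(t,u)$. The same bound holds for the changes of $\gamma_\xi'$ and $\gamma_\xi''$ at $x$ and $x'$.

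For warping, $|\gamma'-1|\le1/2$ along the whole segment from $\xi$ to $\xi+\zeta$. The square roots are therefore holomorphic, and $|\operatorname{Re}(\gamma(x)-\gamma(x'))|\ge|x-x'|/2$.

Differentiate $[f_0]_b$ along this segment. For modulation use the decay of $\check f_0$, and for warping use (1) and (18). In both cases the change in $[f_0]_b$ is at most
$$
C\frac\Lambda\tau\,n_O(t,u)\,\exp\big(C\kappa(|t-u|+1)^a-c|t-u|^a\big)\,(E_t+E_u).
$$
For $\kappa$ small, the exponential is at most $Ce^{-c'|t-u|^a}$.

The weights $\sum_un_O(t,u)e^{-c'|t-u|^a}$ are bounded. Their sum over $t$ is at most $C\tau$, since a given cell lies between at most $2(n+1)$ pairs at distance $n$. Dividing these weights by a constant gives (A2).

**Verification of (A3).** For $x,x'$ in the cells $t,u$, the difference $\varphi_\xi(x)-\varphi_\xi(x')$ equals $\pm v_b$ plus terms involving only the end blocks. The sign is that of $t-u$, and a negative sign is removed by conjugating inside the real part.

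For modulation, $g_b$ is therefore constant. We may take $w(n)=Ce^{-c|n-\tau|^a}$.

For warping, the inverse Fourier transform of $\rho\,\phi_*e^{-2i\pi\tau\nu}$ is
$$
v\longmapsto\rho\Lambda^{-1}e^{2i\pi\nu_0(v-\tau)}\,\check\phi\big((v-\tau)/\Lambda\big).
$$
It is evaluated at $v=\pm v_b/\nu_0+\psi(x,x')$, where $\psi=t-u+O(1)$ involves only the end blocks and has bounded derivatives. We factor out $e^{\pm2i\pi v_b}$, and define $g_b(z)$ by replacing $v_b$ with $z$ inside $\check\phi$.

On the region specified in (A3), we have $|\operatorname{Im}z|\le\Lambda$ and $|z|\le\delta_b/\ell+2\Lambda$. The argument of $\check\phi$ thus has bounded imaginary part, and its real part has modulus at least $\delta_b/(2\Lambda)-C$. By (1) and (18), we may take
$$
w(n)=C\Lambda^{-1}e^{-c(|n-\tau|/\Lambda)^a}.
$$
In both cases, (16) gives the summability required in (A3) once $\kappa$ is small.

**Conclusion.** Let $\Pi_\pm$ be the law of $\xi$ under $\mathbb Q_\pm$. Consider the two mixtures of the true model, (2) or (8), with spectrum $S_\pm$ and deformation $\gamma_\xi$, $\xi\sim\Pi_\pm$. By Proposition 3 and the reduction above, their total variation distance tends to zero.

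By (17), the events $\{\mathrm d(\hat S,S_+)<\rho/4\}$ and $\{\mathrm d(\hat S,S_-)<\rho/4\}$ are disjoint. For every estimator, there are therefore a sign and a value of $\xi$ for which the error is at least $\rho/4$ with probability at least $1/2-o(1)$. Since $\rho=c_0\tau^{-s}$, the table gives both theorems. □

### 5.5. Proof of Theorem 1

*Upper bound.* Run Algorithm 1 with uniform random weights, independent of the data. Let $n$ be the largest even integer not exceeding $\log L/(24K_*)$. With $\mu=e^{-K_*n}$ we have $\mu^{-3}\le L^{1/8}$. Propositions 1 and 2 bound the risk by
$$
Cn^{-s}+C_\varepsilon n^5L^{-1/8}+Be^{-n}.
$$
For $L\ge L_0$, this is at most $C(\log L)^{-s}$ with $C$ independent of $\varepsilon$.

*Lower bound.* Take a spectrum that satisfies the inequalities defining $\mathcal F$ strictly, and convolve it with a narrow heat kernel. The result $S_0$ is positive and analytic, and $\mathcal N_r(S_0)\subset\mathcal F$ for some $r>0$. Apply Theorem 2 with $a=1$.

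*The case $\varepsilon\ge1/2$.* Every sequence of phases modulo $1$ has a lift whose second differences lie in $[-1/2,1/2]$. We may therefore draw the phases independently and uniformly. The law of $Y$ then depends only on the law of $(|U[t]|)_t$. Conjugating $U$ preserves these moduli and replaces $S$ by $S(-\,\cdot)$, which also lies in $\mathcal F$. Hence
$$
\mathcal R_L(\varepsilon)\ge\tfrac12\,\mathrm d\big(S,S(-\,\cdot)\big)\qquad\text{for every }S\in\mathcal F.
$$
The number $\check S(2)\overline{\check S(1)}^{\,2}$ is invariant under shifts, and reflection conjugates it. A small change in the second Fourier coefficient of $S_0$ makes this number non-real. The distance above is then positive. □

## 6. Discussion and conclusions

For modulation, Theorem 1 determines how far timbre estimation in the model of [2] can be improved on $\mathcal F$. Consistency is possible at any fixed curvature bound below $1/2$. However, no choice of representation, likelihood or iteration improves on the rate $(\log L)^{-s}$. For time warping, Theorem 3 rules out every polynomial rate on Hölder balls with $s>1$.

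These are worst-case, long-recording statements. The two hard spectra depend on $L$, and Remark 2 shows that spectra without covariance gaps are much easier. Our proof of the sharp lower bound needs $\log\log L$ to exceed a multiple of $1/\varepsilon$. The constructions with $a<1$ only need $\log L$ to exceed a power of $1/\varepsilon$. The results thus do not conflict with the good numerical performance reported in [2, 3], and Algorithm 1 is meant to establish the rate rather than to serve in practice.

Two questions remain. We have no upper bound for time warping, so we do not know whether the exponent $2s$ is sharp there. For modulation, we do not know whether $(\log L)^s\mathcal R_L(\varepsilon)$ converges, or whether its limit would depend on $\varepsilon\in(0,1/2)$.
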